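\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,braket}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\var}[1]{\Vert #1\Vert_{\mathrm{var}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\allowdisplaybreaks

\title{Quantum Apprenticeship Learning with Almost Optimal Query Complexity in the States, Actions, Features and Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In apprenticeship learning, an agent looks for a policy whose feature expectation is within $\epsilon$ of an expert's. For $S$ states, $A$ actions, $k$ features and effective horizon $\Gamma$, the bounds of Ambainis and Lim (2025) give a quantum running time of $\tilde O(k(\sqrt k+S\sqrt A)\Gamma^{18}/\epsilon^{27})$. We give a quantum algorithm that, for every constant $c>0$, makes $\tilde O(\sqrt{SAd}\,(\Gamma^2/\epsilon)^{1+c})$ queries in total, where $d=\min\{S+k,\,S+\Gamma^2/\epsilon^2,\,SA\}$. Its running time is at most $\tilde O(k)$ times this bound. We also prove that $\Omega(\sqrt{SAd}\,\Gamma^{1.5}/\epsilon)$ queries are necessary. For every fixed discount factor in $[1/2,1)$, this determines the query complexity jointly in $S,A,k$ and $\epsilon$ up to subpolynomial factors. A gap of $\sqrt\Gamma$ remains in the horizon.
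\end{abstract}

\section{Introduction}
Many tasks are easier to demonstrate than to describe by a reward function. Apprenticeship learning, introduced by Abbeel and Ng~\cite{AN04}, addresses such tasks by assuming that the unknown reward is a linear combination of known features. An agent that collects the same expected features as an expert then does as well as the expert, whatever the coefficients are.

The usual algorithms reduce this problem to reinforcement learning. They guess a reward function, compute a nearly optimal policy for it, estimate the features that this policy collects, and revise the guess. Their cost is that of solving a Markov decision process, multiplied by the number of guesses.

Quantum computers speed up both the planning step~\cite{WSK21,Dor26} and the estimation step~\cite{CHJ22}. Ambainis and Lim~\cite{AL25} used such subroutines to make each iteration quadratically faster in the numbers of actions and features, at the price of high powers of the horizon and the inverse error. This leaves the question of what the whole problem costs on a quantum computer. We answer it, for queries, in every parameter except the horizon.

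\subsection{Markov decision processes and apprenticeship learning}
We consider a Markov decision process (MDP) without rewards. It has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, transition probabilities $p(s'|s,a)$, an initial distribution $\mathcal D$ and a discount factor $\gamma\in[0,1)$. The effective horizon is $\Gamma=1/(1-\gamma)$. Each state-action pair has a feature vector $\phi(s,a)\in[0,1]^k$ with $\|\phi(s,a)\|_2\le1$. The \emph{occupancy measure} and the \emph{feature expectation} of a policy $\pi$ are
\[
x^\pi(s,a)=\frac1\Gamma\sum_{t\ge0}\gamma^t\Pr\big[s^{(t)}=s,\ a^{(t)}=a\big],\qquad
\mu(\pi)=\Gamma\sum_{s,a}x^\pi(s,a)\phi(s,a),
\]
where $s^{(0)}\sim\mathcal D$ and the actions follow $\pi$. Note that $x^\pi$ is a probability distribution and $\|\mu(\pi)\|_2\le\Gamma$.

The learner is given an estimate $\hat\mu_E$ of the expert's feature expectation $\mu_E$, with $\|\hat\mu_E\|_2\le\Gamma$. It must output a classical description of a policy $\pi$ such that
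\begin{equation}\label{eq:goal}
\|\mu(\pi)-\hat\mu_E\|_2\le\min_{\pi'}\|\mu(\pi')-\hat\mu_E\|_2+\epsilon .
\end{equation}
If $\|\hat\mu_E-\mu_E\|_2\le\epsilon$, this gives $\|\mu(\pi)-\mu_E\|_2\le3\epsilon$. The value of $\pi$ is then within $3\epsilon$ of the expert's for every reward $w\cdot\phi$ with $\|w\|_2\le1$.

\subsection{Our work}
Throughout the paper,
\begin{equation}\label{eq:d}
k'=\min\{k,\Gamma^2/\epsilon^2\},\qquad d=\min\{S+k',SA\},\qquad
\chi=2^{O\left(\sqrt{\log(2\Gamma^2/\epsilon)\,\log\log(4SA)}\right)} .
\end{equation}
For every constant $c>0$ we have $\chi\le(\Gamma^2/\epsilon)^c\operatorname{polylog}(SA)$. Our main result, Theorem~\ref{thm:main}, is a quantum algorithm that achieves~\eqref{eq:goal} with $\tilde O(\chi\sqrt{SAd}\,\Gamma^2/\epsilon)$ queries. Theorem~\ref{thm:lower} shows that $\Omega(\sqrt{SAd}\,\Gamma^{1.5}/\epsilon)$ queries are necessary. Thus, at a fixed discount factor, $S$ features need essentially no more queries than one. Further features raise the cost in proportion to $\sqrt{k'}$, until the quadratic speedup in $A$ disappears at $k'=SA$.

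Table~\ref{tab} compares these bounds with earlier work. The main theorem of~\cite{AL25} bounds the time of one iteration by
\[
\tilde O\left(\frac{(\sqrt k+S\sqrt A)\,\Gamma^{16}}{\epsilon^{24}(\epsilon^2-\epsilon_{\rm RL})^{0.5}}\right),
\]
where $\epsilon<1$ and $\epsilon_{\rm RL}$ is the error of the planner. The number of iterations stated there is $\tilde O(k\Gamma^2/(\epsilon^2-\epsilon_{\rm RL}))$. Since $d\le2S\Gamma^2/\epsilon^2$, our total number of queries is $\tilde O(\chi S\sqrt A\,\Gamma^3/\epsilon^2)$ for every $k$, which is below that bound for a single iteration. Our total time is also below the total time of~\cite{AL25}.

A stronger baseline is to call the best quantum planners from a Frank--Wolfe~\cite{ZCKM20} or cutting-plane outer loop, which takes about $k'$ calls. The second and third rows of the table count these calls alone. Up to $\chi$, we improve the second row by a factor of order at least $k'\sqrt{\Gamma/(1+k'/S)}$, and we improve the third unless $k'A=O(\Gamma)$.

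\begin{table}[ht]
\centering
\caption{Total cost of apprenticeship learning, up to logarithmic factors. The parameters $k',d,\chi$ are defined in~\eqref{eq:d}. The third row requires $\epsilon=O(\Gamma^{-1/2})$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & Queries & Time\\
\midrule
Ambainis and Lim~\cite{AL25} & at most the time & $k(\sqrt k+S\sqrt A)\Gamma^{18}/\epsilon^{27}$\\
$k'$ calls to the planner of~\cite{Dor26} & $k'S\sqrt A\,\Gamma^{2.5}/\epsilon$ & --\\
$k'$ calls to the planner of~\cite{WSK21} & $k'SA\,\Gamma^{1.5}/\epsilon$ & --\\
Upper bound (Theorem~\ref{thm:main}) & $\chi\sqrt{SAd}\,\Gamma^2/\epsilon$ & $\chi k\sqrt{SAd}\,\Gamma^2/\epsilon$\\
Lower bound (Theorem~\ref{thm:lower}) & $\sqrt{SAd}\,\Gamma^{1.5}/\epsilon$ & --\\
\bottomrule
\end{tabular}
\end{table}

Our algorithm never calls a planner. It solves one system of $SA$ linear inequalities to precision $\eta\approx\epsilon/\Gamma^2$, in about $1/\eta$ steps. Evaluating a single inequality to this precision already costs $1/\eta$ queries, and the difficulty is to keep the two factors from multiplying. We therefore work on many time scales at once. Every $\tau$ steps we use quantum search, at precision about $1/\tau$, to sample about $d$ inequalities that were recently violated. We enforce them during the next $\tau$ steps by a primal-dual method that needs matrix-vector products of relative error $1/h$ only once every $h$ steps. Every scale then has roughly the same total cost.

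Section~\ref{sec:prelim} fixes the model and reviews related work. Section~\ref{sec:lp} derives the system of inequalities, and Section~\ref{sec:approx} develops the primal-dual method. Section~\ref{sec:quantum} contains the quantum algorithm and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We put $n=SA$ and identify the pairs $i=(s_i,a_i)$ with the elements of $[n]=\{1,\dots,n\}$. The set of distributions on $[n]$ is $\Delta_n$. We write $\mathbf e_s$ for a standard basis vector, $\mathbf 1$ for the all-ones vector and $x_+$ for the entrywise positive part of $x$. The logarithm $\log$ has base $2$. The notation $\tilde O$ hides factors polylogarithmic in $S,A,k,\Gamma^2/\epsilon$ and the inverse failure probability.

\subsection{Computational model}
We use the model of~\cite{AL25}. A \emph{query} is an application of one of the oracles
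\begin{gather*}
\mathcal O_P:\ket{s,a}\ket0\mapsto\ket{s,a}\sum_{s'}\sqrt{p(s'|s,a)}\ket{s'},\qquad
\mathcal O_\Phi:\ket{s,a}\ket0\mapsto\ket{s,a}\ket{\phi(s,a)},\\
\mathcal O_{\mathcal D}:\ket0\mapsto\sum_s\sqrt{\mathcal D(s)}\ket s,
\end{gather*}
possibly inverted or controlled. Here $\phi(s,a)$ is written in binary. \emph{Time} counts queries, gates, scalar arithmetic operations and accesses to a quantum memory device~\cite{ABD24}, which reads and writes memory cells in superposition. We ignore rounding in scalar arithmetic. An explicit distribution on $m$ points can be stored in time $\tilde O(m)$, after which its quantum state can be prepared in time $\tilde O(1)$~\cite{KP17}. We do not use the unit-cost reward oracle of~\cite{AL25}, so an inner product with a feature vector takes time $\Theta(k)$.

\subsection{Related work}
Classically, Zahavy et al.~\cite{ZCKM20} identified the projection algorithm of~\cite{AN04} with the Frank--Wolfe method. Syed, Bowling and Schapire~\cite{SBS08} wrote apprenticeship learning as a linear program over occupancy measures. Saddle-point formulations with bounded value variables appear in~\cite{JS20,KBL21}, and Lemma~\ref{lem:res} is a version of them.

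For a known reward, finding an $\epsilon$-optimal policy takes $\tilde\Theta(SA\Gamma^3/\epsilon^2)$ classical samples; see~\cite{AMK13} and the references in~\cite{WSK21}. Wang et al.~\cite{WSK21} gave quantum algorithms with $\tilde O(SA\Gamma^{1.5}/\epsilon)$ queries (for small $\epsilon$) and $\tilde O(S\sqrt A\,\Gamma^3/\epsilon)$ queries, and a lower bound of $\Omega(S\sqrt A\,\Gamma^{1.5}/\epsilon)$. Doriguello~\cite{Dor26} reduced $\Gamma^3$ to $\Gamma^{2.5}$. Our lower bound uses the self-loop instance of~\cite{AMK13,WSK21} and the adversary method of Ambainis~\cite{Amb02}. The new element is that features force the learner to find many good actions in each state.

Sampling and reweighting constraints goes back to Clarkson~\cite{Cla95}, and Assadi~\cite{Ass24} used it for approximate solutions. Objois and Vladu~\cite{OV25} gave quantum versions, and Apers and Gribling~\cite{AG23} gave a quantum interior point method. These quantum algorithms read a row of the constraint matrix exactly, whereas our rows are distributions that can only be sampled. For matrix games, Sannia et al.~\cite{SJLM26} reuse quantum mean estimates to obtain an $\epsilon^{-4/3}$ dependence, and they suggest estimating differences between successive anchor points. Our primal-dual method estimates such differences on all dyadic scales. To limit the movement of its iterates it regularizes towards several earlier points, an idea taken from the prox multi-point method of Karmarkar, O'Carroll and Sidford~\cite{KOS26}. Other borrowed techniques are credited where they are used.

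\section{Apprenticeship learning via linear feasibility}\label{sec:lp}
Fix $\epsilon\in(0,\Gamma]$ and let $\eta=\epsilon/(2\Gamma^2)\le1/2$. For a pair $i$, define
\[
q_i=\gamma\,p(\cdot|i)+(1-\gamma)\mathcal D,\qquad \psi_i=\phi(i)/\Gamma-\hat\mu_E/\Gamma^2 .
\]
Then $q_i$ is a distribution on $\mathcal S$ and $\|\psi_i\|_2\le2/\Gamma$. The \emph{residual} of $x\in\Delta_n$ is
\[
\res(x)=\Big\|\sum_ix(i)(q_i-\mathbf e_{s_i})\Big\|_1+\Big\|\sum_ix(i)\psi_i\Big\|_2,
\]
and $\res^*$ denotes its minimum. Let $\pi_x$ be the stationary policy with $\pi_x(a|s)$ proportional to $x(s,a)$. In a state where $x(s,\cdot)=0$, it takes a fixed action.

\begin{lemma}\label{lem:res}
For every policy $\pi$ and every $x\in\Delta_n$,
\[
\|\mu(\pi)-\hat\mu_E\|_2=\Gamma^2\res(x^\pi),\qquad \|\mu(\pi_x)-\hat\mu_E\|_2\le\Gamma^2\res(x).
\]
In particular $\res^*\le2$, and $\pi_x$ satisfies~\eqref{eq:goal} whenever $\res(x)\le\res^*+2\eta$.
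\end{lemma}
\begin{proof}
The state marginal of $x^\pi$ equals $\sum_ix^\pi(i)q_i$, so the first term of $\res(x^\pi)$ vanishes. The second term is $\|\mu(\pi)-\hat\mu_E\|_2/\Gamma^2$, which is at most $2$.

Now let $\pi=\pi_x$, let $P_\pi$ be its state transition matrix, and let $\bar x$ and $\bar x^\pi$ be the state marginals of $x$ and $x^\pi$. Then
\[
\sum_ix(i)(q_i-\mathbf e_{s_i})=(1-\gamma)\mathcal D-(I-\gamma P_\pi^T)\bar x=(I-\gamma P_\pi^T)(\bar x^\pi-\bar x).
\]
The $\ell_1$-norm of this vector is at least $\|\bar x^\pi-\bar x\|_1/\Gamma=\|x^\pi-x\|_1/\Gamma$. Since $\|\phi(i)\|_2\le1$,
\[
\frac{\|\mu(\pi)-\hat\mu_E\|_2}{\Gamma^2}\le\frac{\|x^\pi-x\|_1}\Gamma+\Big\|\sum_ix(i)\psi_i\Big\|_2\le\res(x).\qedhere
\]
\end{proof}

We will locate $\res^*$ by binary search. Fix a threshold $\lambda\in[0,3]$ and define
\begin{gather*}
Z=\{z=(v,w)\in\R^S\times\R^k:\ \|v\|_\infty\le1,\ \|w\|_2\le1\},\\
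f_i(z)=q_i\cdot v-v(s_i)+\psi_i\cdot w+\lambda .
\end{gather*}
We call the inequality $f_i(z)\le0$ the $i$-th \emph{constraint}. On $Z$ we have $|f_i|\le7$, and duality of norms gives
\begin{equation}\label{eq:dual}
\min_{z\in Z}\sum_ix(i)f_i(z)=\lambda-\res(x)\qquad\text{for all }x\in\Delta_n .
\end{equation}
The parameter $d$ is the effective dimension of this system. The last part of the following proof is the perceptron covering argument of Zhang~\cite{Zha02}.

\begin{lemma}\label{lem:cover}
There is a set $\mathcal N\subset\R^n$ with $\ln|\mathcal N|\le C_1d\log(n/\eta)$, for an absolute constant $C_1\ge1$, such that every vector $(f_i(z))_{i\in[n]}$ with $z\in Z$ is within $\ell_\infty$-distance $\eta/8$ of $\mathcal N$.
\end{lemma}
\begin{proof}
If $d=n$, take a grid in $[-7,7]^n$. Otherwise, round each entry of $v$ with error at most $\eta/32$. This changes each $f_i$ by at most $\eta/16$ and leaves $e^{O(S\log(1/\eta))}$ possibilities. It remains to approximate all the numbers $\psi_i\cdot w$ within $\eta/16$.

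If $k'=k$, use an $(\eta/32)$-net of the unit ball, of size $e^{O(k\log(1/\eta))}$. Otherwise start from $w'=0$. While some $i$ has $|\psi_i\cdot(w-w')|>\eta/16$, add $\pm(\eta\Gamma^2/64)\psi_i$ to $w'$, with the sign of $\psi_i\cdot(w-w')$. Each update lowers $\|w-w'\|_2^2$ by at least $(\eta\Gamma/32)^2$. Hence there are at most $(64\Gamma/\epsilon)^2$ updates, and the final $w'$ lies in a fixed set of size $(2n+1)^{O(k')}$.
\end{proof}

\section{Enforcing constraints with approximate products}\label{sec:approx}
This section is classical and deterministic. Fix a bound $T$ on the number of steps, and let $\ell=\lfloor\log T\rfloor+1$ be the number of powers of two in $[T]$. Let $h(t)$ be the largest power of two dividing $t$. A sum $\sum_{h|t}$ ranges over the powers of two dividing $t$, including $1$.

\subsection{Classical subroutines}
Let $M$ be a linear map between Euclidean spaces. An \emph{$h$-product} of $M$ with $x$ is any vector within distance $\|x\|/h$ of $Mx$. Its quantum cost will be proportional to $h$.

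For a sequence $x=(x_1,\dots,x_\tau)$, put $x_t=0$ for $t\notin[\tau]$ and define
\[
\var x^2=\max_{0\le t_0<\dots<t_r\le\tau+1}\ \sum_{j=1}^r\|x_{t_j}-x_{t_{j-1}}\|^2 .
\]
Then $\var\cdot$ is a norm on sequences. For an interval $J$, let $\diam(x;J)=\max_{t,t'\in J}\|x_t-x_{t'}\|$. The squares of these diameters over any family of disjoint intervals sum to at most $\var x^2$.

The first subroutine predicts $Mx_t$ before $x_t$ is known, and most of its products are cheap. It combines the extrapolation of~\cite{CP11} with the binary decomposition of prefix sums~\cite{Fen94}.

\begin{lemma}[Tracker]\label{lem:track}
Suppose $\|M\|\le3$. There is a procedure that in step $t$, knowing only $x_1,\dots,x_{t-1}$, requests one $h(t)$-product of $M$, performs $O(\ell)$ vector operations and outputs a vector $o_t$. For every $\tau\le T$ and every sequence $c=(c_1,\dots,c_\tau)$, writing $x=(x_1,\dots,x_\tau)$,
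\begin{align}
\Big\|\sum_{t\le\tau}(o_t-Mx_t)\Big\|&\le18\ell\max_{t\le\tau}\|x_t\|,\label{eq:trackA}\\
\Big|\sum_{t\le\tau}\ip{o_t-Mx_t}{c_t}\Big|&\le9\ell^2\var x\var c .\label{eq:trackB}
\end{align}
\end{lemma}
\begin{proof}
Let $\hat x_t=2x_{t-1}-x_{t-2}$ and $t^-=t-h(t)$. Let $\bar x_t$ be the average of $\hat x$ over $(t^-,t]$, put $\bar x_0=0$, and let $\delta_t=\bar x_t-\bar x_{t^-}$. These vectors are computed from stored prefix sums. Let $\mathcal P(t)$ consist of the positive terms of $t,t^-,t^{--},\dots$. It has at most $\ell$ elements, and $r\in\mathcal P(t)$ if and only if $r\le t<r+h(r)$.

The intervals $(r^-,r]$ with $r\in\mathcal P(t)$ partition $[t]$, and $\bar x_r$ is the sum of $\delta_{r'}$ over $r'\in\mathcal P(r)$. Therefore
\[
\sum_{r\in\mathcal P(t)}(t-r^-)\delta_r=\sum_{r\in\mathcal P(t)}h(r)\bar x_r=\sum_{t'\le t}\hat x_{t'}=\sum_{t'\le t}x_{t'}-(x_t-x_{t-1}).
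\]
In step $t$ the procedure requests $M\delta_t+e_t$, where $\|e_t\|\le\|\delta_t\|/h(t)$. It forms
\[
O_t=\sum_{r\in\mathcal P(t)}(t-r^-)(M\delta_r+e_r)
\]
and outputs $o_t=O_t-O_{t-1}$, with $O_0=0$. The accumulated error is
\begin{equation}\label{eq:E}
E_t:=\sum_{t'\le t}(o_{t'}-Mx_{t'})=\sum_{r\in\mathcal P(t)}(t-r^-)e_r-M(x_t-x_{t-1}).
\end{equation}
Since $t-r^-<2h(r)$ and $\|\delta_r\|\le6\max_t\|x_t\|$, we get $\|E_\tau\|\le(12\ell+6)\max_t\|x_t\|$. This proves~\eqref{eq:trackA}.

By summation by parts, the sum in~\eqref{eq:trackB} equals $\sum_{t\le\tau}\ip{E_t}{c_t-c_{t+1}}$. The last term of~\eqref{eq:E} contributes at most $3\var x\var c$ in absolute value. With $r^+=\min\{r+h(r),\tau+1\}$, the vector $e_r$ is paired with
\[
\sum_{r\le t<r^+}(t-r^-)(c_t-c_{t+1})=\sum_{r^-<t<r^+}\big(c_{\max\{t,r\}}-c_{r^+}\big).
\]
The right side has fewer than $2h(r)$ terms, so $e_r$ contributes at most $2\|\delta_r\|\diam(c;[r,r^+])$. The intervals $[r,r^+]$ with a common value of $h(r)$ are disjoint. Hence
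\[
\sum_{r\le\tau}\diam(c;[r,r^+])^2\le\ell\var c^2 .
\]
Next, $\|\delta_r\|\le\diam(\hat x;J_r)$, where $J_r=(r^{--},r]$ if $r^->0$ and $J_r=[0,r]$ otherwise. There are at most $\ell$ intervals of the second kind. Those of the first kind fall into at most $\binom\ell2$ classes according to the pair $h(r)<h(r^-)$. Within a class they are disjoint, because the numbers $r^-$ are distinct odd multiples of $h(r^-)$ and $J_r\subset(r^--h(r^-),r^-+h(r^-))$. By the triangle inequality, the squared diameters of $\hat x$ over disjoint intervals sum to at most $9\var x^2$. Thus $\sum_{r\le\tau}\|\delta_r\|^2\le9\ell^2\var x^2$. By the Cauchy--Schwarz inequality, the total is at most $(3+6\ell^{3/2})\var x\var c$, which proves~\eqref{eq:trackB}.
\end{proof}

The error in~\eqref{eq:trackB} will be cancelled by regularizing towards one earlier iterate on each scale.

\begin{lemma}\label{lem:damp}
Let $\tau\le T$, and let $u,x_1,\dots,x_\tau$ have norm at most $3$. Then
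\[
\sum_{t\le\tau}\sum_{h|t}\ip{x_t-x_{t-h}}{u-x_t}\le7\ell-\frac{\var x^2}{4\ell}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal E=\sum_{t\le\tau}\sum_{h|t}\|x_t-x_{t-h}\|^2$. We have
\[
2\ip{x_t-x_{t-h}}{u-x_t}=\|x_{t-h}-u\|^2-\|x_t-u\|^2-\|x_t-x_{t-h}\|^2 .
\]
For each $h$ the first two terms telescope, so the sum in the lemma is at most $(9\ell-\mathcal E)/2$. Every interval $(t,t']\subseteq(0,\tau]$ is a disjoint union of at most $2\ell$ dyadic intervals, and disjoint intervals use different ones. An increment ending at $\tau+1$ has norm at most $3$. The Cauchy--Schwarz inequality now gives $\var x^2\le2\ell\mathcal E+9$, and the claim follows.
\end{proof}

\subsection{A primal-dual algorithm for a list of constraints}
Let $W=(i_1,\dots,i_m)$ be a list of pairs, possibly with repetitions. A vector $\omega\in\R^S$ is a \emph{scaling} for $W$ if
\[
\omega\ge\frac1m\sum_{j=1}^m\big(q_{i_j}+\mathbf e_{s_{i_j}}\big),\qquad\omega\ge\frac{\mathbf 1}S,\qquad\|\omega\|_1\le4 .
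\]
Given a scaling, we use the Euclidean norms
\[
\|(v,w)\|^2=\sum_s\omega(s)v(s)^2+\|w\|_2^2\quad\text{on }\R^S\times\R^k,\qquad
\|y\|^2=\frac1m\sum_jy(j)^2\quad\text{on }\R^m,
\]
with their inner products and adjoints. Every point of $Z$ has norm at most $\sqrt5<3$. Write
\[
f_W(z)=(f_{i_j}(z))_{j\in[m]}=Mz+\lambda\mathbf 1 .
\]
By the Cauchy--Schwarz inequality, $(f_i(z)-\lambda)^2\le6\big(\sum_sq_i(s)v(s)^2+v(s_i)^2+\|w\|_2^2\big)$. Hence $\|M^*\|=\|M\|\le3$. Finally, let
\[
Y=\{y\in\R^m:y\ge0,\ \|y\|\le1\},\qquad\kappa=72\ell^3,\qquad b=1200\ell^4 .
\]

We call a run of Algorithm~\ref{alg:phase} a \emph{phase}. A phase does not choose the points $z_t$. It only announces convex quadratics $g_t$, which will allow several phases to run on the same points.

\begin{algorithm}[ht]
\caption{A phase on the list $W$}\label{alg:phase}
\begin{algorithmic}[1]
\Require A list $W$ with a scaling $\omega$, and the threshold $\lambda$.
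\State Set $z_0=0$, $y_0=0$. Start a tracker for $M$ on $(z_t)$ and a tracker for $M^*$ on $(y_t)$.
\For{$t=1,2,\dots$ until stopped}
\State Obtain the outputs $o_t$ and $o_t^*$ of the two trackers.
\State Set $y_t=\argmax_{y\in Y}\big\{\ip{o_t+\lambda\mathbf 1}{y}-\frac\kappa2\sum_{h|t}\|y-y_{t-h}\|^2\big\}$.
\State Announce $g_t(z)=\ip{o_t^*}{z}+\frac\kappa2\sum_{h|t}\|z-z_{t-h}\|^2$ and receive a point $z_t\in Z$.
\EndFor
\end{algorithmic}
\end{algorithm}

After $\tau$ steps, the \emph{violation} of the phase and its computable estimate are
\[
\viol=\Big\|\Big(\sum_{t\le\tau}f_W(z_t)\Big)_+\Big\|,\qquad
\widetilde{\viol}=\Big\|\Big(\sum_{t\le\tau}(o_t+\lambda\mathbf 1)\Big)_+\Big\| .
\]
We write $Dg(z)[u]$ for the derivative of $g$ at $z$ in direction $u$. It does not depend on an inner product.

\begin{lemma}[Guarantee of Algorithm~\ref{alg:phase}]\label{lem:phase}
For all $\tau\le T$ and all $z_1,\dots,z_\tau\in Z$, we have $|\widetilde{\viol}-\viol|\le b$. Moreover, for all $u\in Z$,
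\[
\sum_{t\le\tau}\ip{y_t}{f_W(u)}\ \ge\ \viol-b+\sum_{t\le\tau}Dg_t(z_t)[u-z_t].
\]
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:trackA}, since $54\ell\le b$. For the second, choose $y^*\in Y$ with $\viol=\sum_t\ip{y^*}{f_W(z_t)}$. Optimality of $y_t$ gives
\[
\ip{o_t+\lambda\mathbf 1}{y^*-y_t}\le\kappa\sum_{h|t}\ip{y_t-y_{t-h}}{y^*-y_t}.
\]
A constant sequence whose terms have norm at most $3$ has $\var\cdot\le3\sqrt2<5$. Apply Lemma~\ref{lem:damp}, and apply~\eqref{eq:trackB} with $c_t=y^*-y_t$, to get
\[
\viol-\sum_t\ip{y_t}{f_W(z_t)}\le7\kappa\ell-\frac{\kappa\var y^2}{4\ell}+9\ell^2\var z(\var y+5).
\]
Next, $Dg_t(z_t)[u-z_t]=\ip{o_t^*}{u-z_t}+\kappa\sum_{h|t}\ip{z_t-z_{t-h}}{u-z_t}$. Apply Lemma~\ref{lem:damp}, and apply~\eqref{eq:trackB} to $M^*$ with $c_t=u-z_t$, to get
\[
\sum_tDg_t(z_t)[u-z_t]-\sum_t\ip{y_t}{f_W(u)-f_W(z_t)}\le7\kappa\ell-\frac{\kappa\var z^2}{4\ell}+9\ell^2\var y(\var z+5).
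\]
Add the two inequalities. We have $\kappa/(4\ell)=18\ell^2$, and $2rr'+5r+5r'\le2r^2+2r'^2+13$ for all real $r,r'$. So the right sides sum to at most $14\kappa\ell+117\ell^2\le b$.
\end{proof}

\section{Quantum algorithm}\label{sec:quantum}
We first show how to compute the products and how to choose the lists. We then combine the phases.

\subsection{Quantum subroutines}
A \emph{sampling circuit} for a distribution is a unitary that prepares a state whose first register, when measured, has that distribution. Uses of a circuit include uses of its inverse. Given $i$, there is a sampling circuit for $q_i$ with $O(1)$ queries.

\begin{fact}[\cite{KO23}]\label{fact:mean}
Given a sampling circuit for a real random variable $X$ and an integer $N\ge1$, one can estimate $\E X$ within $\sqrt{\operatorname{Var}X}/N$, with probability at least $1-\delta$, from $O(N\log(2/\delta))$ uses of the circuit and $\tilde O(N)$ further time. No bound on the variance needs to be known.
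\end{fact}

\begin{fact}[\cite{vA21}]\label{fact:dist}
Given a sampling circuit on $\tilde O(1)$ qubits for a distribution on $S$ points and an integer $N\ge1$, one can estimate the distribution within $1/N$ in the $\ell_\infty$-norm, with probability at least $1-\delta$, from $\tilde O(N)$ uses of the circuit. With random access to quantum memory, the further time is $\tilde O(N+S)$.
\end{fact}

\begin{lemma}[Computing products]\label{lem:prod}
Let $W$ be a list of length $m\ge S$. With probability at least $1-\delta$, a scaling for $W$ can be computed in time $\tilde O(m)$. Given a scaling, with probability at least $1-\delta$, an $h$-product of $M$ or $M^*$ can be computed with $\tilde O(mh)$ queries in time $\tilde O(m(h+k))$.
\end{lemma}
\begin{proof}
For the scaling, estimate the vector $\frac1m\sum_j(q_{i_j}+\mathbf e_{s_{i_j}})$ within $1/S$ in each entry by Fact~\ref{fact:dist}. Add $1/S$ to each entry and raise any entry below $1/S$ to $1/S$. Each resulting entry exceeds the true one by an amount in $[0,2/S]$, so the entries sum to at most $4$.

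The terms of a product that involve the $\psi_i$ are computed exactly, with $m$ queries and time $O(mk)$. For $Mz$ it remains to find the numbers $q_{i_j}\cdot v$. By Fact~\ref{fact:mean} with $N=h$, the $j$-th one is estimated with squared error at most $h^{-2}\sum_sq_{i_j}(s)v(s)^2$. The average over $j$ is at most $\|z\|^2/h^2$.

The first component of $M^*y$ is $\frac1m\sum_jy(j)(q_{i_j}-\mathbf e_{s_{i_j}})$, divided entrywise by $\omega$. Splitting $y$ by sign, write $\frac1m\sum_jy(j)q_{i_j}=c_+q_+-c_-q_-$. Here $q_\pm$ are known mixtures of the $q_{i_j}$, and $c_\pm\ge0$ satisfy $c_++c_-\le\|y\|$. Estimate $q_\pm$ by Fact~\ref{fact:dist} with $N=Sh$. The resulting error $e$ has $\|e\|_\infty\le\|y\|/(Sh)$. The squared error in $M^*y$ is therefore $\sum_se(s)^2/\omega(s)\le S^2\|e\|_\infty^2\le\|y\|^2/h^2$.
\end{proof}

The next lemma samples constraints according to exponential weights. It treats heavy and light elements separately, as Hamoudi~\cite{Ham22} does. We give a proof because our weights are available only through estimates that vary from call to call.

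\begin{lemma}[Sampling constraints]\label{lem:sample}
Let $K\ge1$ be an integer, let $G:[n]\to[0,K]$ and let $U=\sum_ie^{G(i)}$. Suppose that a circuit, controlled on $i$, outputs a number $\tilde G(i)$ within $1$ of $G(i)$ with probability at least $1-\delta/(2n)$. With $\tilde O(K\sqrt{nd})$ uses of the circuit, one can build a sampler that draws independent samples from a distribution $\sigma$, at $O(\sqrt{n/d})$ uses each. With probability at least $1-\delta$ over the construction,
\[
\sigma(i)\ge\frac{e^{G(i)}}{C_0KU}\qquad\text{for all }i,
\]
where $C_0\ge1$ is an absolute constant. The time is dominated, up to logarithmic factors, by the uses of the circuit.
\end{lemma}
\begin{proof}
Fix $c\in\{0,\dots,K\}$. Consider the experiment that picks $i$ uniformly and accepts if $\tilde G(i)\ge c-1$ and a fair coin shows heads. Let $\alpha_c(i)$ be the acceptance probability given $i$, and let $N_c=\sum_i\alpha_c(i)$. We have $\alpha_c(i)\ge1/4$ if $G(i)\ge c$, and $\alpha_c(i)\le1/n$ if $G(i)<c-2$. Hence $N_c\le e^{2-c}U+1$.

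Let $R=\lceil\sqrt{n/d}\rceil$. As in~\cite{BBHT98}, apply a uniformly random number $r\in\{0,\dots,R-1\}$ of rounds of amplitude amplification~\cite{BHMT02}, and measure. If $N_c>0$, write $N_c/n=\sin^2\vartheta$ with $0<\vartheta\le\pi/4$. The acceptance probability becomes
\[
\frac1R\sum_{r<R}\sin^2((2r+1)\vartheta)=\frac12-\frac{\sin4R\vartheta}{4R\sin2\vartheta}\ge\frac14\min\Big\{1,\frac{N_c}d\Big\}.
\]
For $R\vartheta\ge\pi/4$, the inequality follows from $\sin2\vartheta\ge4\vartheta/\pi\ge1/R$. Otherwise all the angles on the left are below $\pi/2$, so the average is at least $(2R\vartheta/\pi)^2\ge N_c/(4d)$. Amplification preserves the distribution conditioned on acceptance. Thus $i$ is observed with probability at least $\alpha_c(i)/(4\max\{N_c,d\})$.

Let $\sigma_0$ be the distribution of the observed index when $c$ is uniformly random. For $c=\lfloor G(i)\rfloor$ we have $N_c\le22Ue^{-G(i)}$, and so
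\[
\sigma_0(i)=\Omega\Big(\frac1K\min\Big\{\frac{e^{G(i)}}U,\frac1d\Big\}\Big).
\]
Call $i$ heavy if $e^{G(i)}\ge U/d$. A pool of $O(Kd\log(2n/\delta))$ samples from $\sigma_0$ contains every heavy index, except with probability $\delta/2$. Compute $\tilde G(i)$ once for each distinct index in the pool. All these estimates are correct, except with probability $\delta/2$. Let $\sigma_1$ be the distribution on the pool proportional to $e^{\tilde G(i)}$. Then $\sigma_1(i)\ge e^{G(i)-2}/U$ for every heavy $i$, and we take $\sigma=(\sigma_0+\sigma_1)/2$.
\end{proof}

\subsection{Quantum algorithm for apprenticeship learning}
Set
\[
\Lambda=\lceil\ln n\rceil+4,\qquad\nu=\Big\lceil\sqrt{\log(1/\eta)\log\Lambda}+\log\Lambda\Big\rceil,\qquad K=2^\nu\Lambda,\qquad\xi=\frac1{C_0K^2}.
\]
The number of steps is $T=K^L$. It determines $\ell$ and $b$ as in Section~\ref{sec:approx}, and we put $\beta=10b\ell/\sqrt\xi$. We let $L$ be the least positive integer for which
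\begin{equation}\label{eq:L}
2^{\nu L}\ge2K\beta/\eta .
\end{equation}
We have $K\le4^\nu$, $\beta=O(K(L\nu)^5)$ and $\log(1/\eta)/\nu\le\nu$. So~\eqref{eq:L} holds for $L=\lceil\log(1/\eta)/\nu\rceil+C$ when $C$ is a large enough constant. Consequently $L\log\Lambda=O(\nu)$, and
\begin{equation}\label{eq:T}
T=2^{\nu L}\Lambda^L\le2^{O(\nu)}/\eta .
\end{equation}
For a failure probability $\delta$, define
\[
\delta_0=\frac\delta{8LT},\qquad m=\Big\lceil\frac8\xi\Big(C_1d\log\frac n\eta+\ln\frac1{\delta_0}\Big)\Big\rceil,\qquad B_j=K\beta\Lambda^j+\frac{\eta K^j}2 .
\]

For $0\le j\le L$, divide $[T]$ into consecutive \emph{blocks of level $j$}, each of length $K^j$. The blocks form a $K$-ary tree. For a block $I$ of level $j<L$, let $I^<$ be the union of its earlier siblings. Given the iterates $z_t$ of the algorithm, define
\[
F_J(i)=\sum_{t\in J}f_i(z_t)\quad\text{for }J\subseteq[T],\qquad G_I(i)=\min\big\{K,\ F_{I^<}(i)_+/B_j\big\}.
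\]
The function $G_I$ is determined before $I$ begins. Evaluating it requires one feature vector and the mean, under $q_i$, of the stored vector $\sum_{t\in I^<}v_t$. The entries of this vector are at most $K^{j+1}$ in absolute value. Fact~\ref{fact:mean}, with measurements deferred, therefore gives the circuit required by Lemma~\ref{lem:sample}, with $\tilde O(K^{j+1})$ queries and time $\tilde O(K^{j+1}+k)$.

Algorithm~\ref{alg:main} tests one threshold $\lambda$. At every step exactly one phase is running on each level $j<L$. Each phase counts its own steps from $1$ and uses its own norms. All calls to Lemmas~\ref{lem:prod} and~\ref{lem:sample} have failure probability $\delta_0$.

\begin{algorithm}[ht]
\caption{Quantum apprenticeship learning at threshold $\lambda$}\label{alg:main}
\begin{algorithmic}[1]
\Require $\hat\mu_E$, threshold $\lambda\in[0,3]$, error $\epsilon$, failure probability $\delta$.
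\Ensure A distribution $x\in\Delta_n$, or \textsc{none}.
\State Set $\hat x=0\in\R^n$, stored sparsely.
\For{$t=1,\dots,T$}
\For{each block $I$ of level less than $L$ that begins at $t$}
\State Build the sampler $\sigma_I$ of Lemma~\ref{lem:sample} for $G_I$, and draw a list $W_I$ of $m$ samples.
\State Compute a scaling for $W_I$ and start a phase on $W_I$ with weight $\rho=1$.
\EndFor
\State Let each running phase compute its next $y$ and $g$, using Lemma~\ref{lem:prod}.
\State For each running phase and each entry $i_j$ of its list, add $\rho\,y(j)/m$ to $\hat x(i_j)$.
\State Let $z_t$ minimize $\sum_{\text{running phases}}\rho\,g$ over $Z$, and pass $z_t$ to these phases.\label{line:z}
\For{each running phase with $\widetilde{\viol}\ge5b$}
\State Stop the phase and call it \emph{violated}.
\State If its list now has $\ell$ violated phases, \Return $x=\hat x/\|\hat x\|_1$.
\State If its block continues, start a new phase on the list at $t+1$, with weight $2\rho$.
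\EndFor
\State Stop the phases whose blocks end at $t$.
\EndFor
\State \Return \textsc{none}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence guarantee of Algorithm~\ref{alg:main}]\label{thm:conv}
With probability at least $1-\delta$, either Algorithm~\ref{alg:main} returns $x\in\Delta_n$ with $\res(x)\le\lambda$, or it returns \textsc{none} and $\res^*\ge\lambda-\eta$.
\end{theorem}
\begin{proof}
Let $I$ be a block of level $j<L$. For $\tilde f$ in the set $\mathcal N$ of Lemma~\ref{lem:cover}, let
\[
X_{\tilde f}=\{i:\tilde f(i)>\beta/K^j+\eta/8\}.
\]
Call $W_I$ \emph{representative} if every $X_{\tilde f}$ with $\sigma_I(X_{\tilde f})\ge\xi$ contains more than $\xi m/2$ entries of $W_I$. Condition on everything that happens before $W_I$ is drawn. By the Chernoff bound, $W_I$ fails to be representative with probability at most $|\mathcal N|e^{-\xi m/8}\le\delta_0$. There are fewer than $2T$ lists and at most $2LT$ products. So, with probability at least $1-\delta$, all samplers, scalings and products are correct and all lists are representative. We assume this from now on.

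\emph{Suppose that some list reaches $\ell$ violated phases.} Fix $u\in Z$. By the choice of $z_t$ in Line~\ref{line:z}, at every step $\sum\rho\,Dg(z_t)[u-z_t]\ge0$, where the sum is over the running phases. Multiply the inequality of Lemma~\ref{lem:phase} by $\rho$ and sum over all phases so far. This gives
\begin{equation}\label{eq:cert}
\sum_i\hat x(i)f_i(u)\ge\sum_{\text{phases}}\rho\,(\viol-b).
\end{equation}
A violated phase has $\viol\ge4b$. If a list has $r$ violated phases, their weights are $1,2,\dots,2^{r-1}$, and the list has at most one other phase, of weight $2^r$. It contributes at least $3b(2^r-1)-2^rb=(2^{r+1}-3)b$ to the right side of~\eqref{eq:cert}. This is always at least $-b$, and for $r=\ell$ it is at least $(2T-1)b$. There are at most $2T-2$ other lists, so the right side is positive. Hence $\hat x\ne0$. Since $\hat x\ge0$ and $u$ was arbitrary, \eqref{eq:dual} gives $\res(x)\le\lambda$.

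\emph{Suppose that the algorithm returns \textsc{none}.} Then each list has at most $\ell$ phases. Before its last step a phase has $\viol<6b$, and one step adds at most $7\le b$. Subadditivity of $y\mapsto\|y_+\|$ gives, for each block $I$ of level $j<L$,
\[
\frac1m\sum_{i\in W_I}F_I(i)_+^2\le(7b\ell)^2<\frac{\xi\beta^2}2 ,
\]
where entries are counted with multiplicity. So fewer than $\xi m/2$ entries of $W_I$ have $F_I(i)>\beta$.

We next pass from the list to all constraints. Since $f_i$ is affine, $F_I(i)/K^j$ is its value at the average of the points $z_t$ with $t\in I$. Choose $\tilde f\in\mathcal N$ within $\eta/8$ of $F_I/K^j$, and put $\theta_j=\beta+\eta K^j/4$. Then
\[
\{i:F_I(i)>\theta_j\}\subseteq X_{\tilde f}\subseteq\{i:F_I(i)>\beta\}.
\]
As $W_I$ is representative, $\sigma_I(X_{\tilde f})<\xi$. Lemma~\ref{lem:sample} now yields
\begin{equation}\label{eq:few}
\sum_{i:\,F_I(i)>\theta_j}e^{G_I(i)}\le\frac1K\sum_ie^{G_I(i)} .
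\end{equation}

We claim that $F_I(i)\le B_j$ for every block $I$ of level $j$ and every $i$. For $j=0$ this holds because $B_0\ge7$. Assume it for level $j$, and let $I$ have level $j+1$ and children $I_1,\dots,I_K$. Define
\[
U_r=\sum_i\exp\big(F_{I_1\cup\dots\cup I_r}(i)_+/B_j\big),\qquad U_0=n .
\]
By the induction hypothesis, the truncation at $K$ in $G_{I_{r+1}}$ has no effect, so $U_r=\sum_ie^{G_{I_{r+1}}(i)}$. From $U_r$ to $U_{r+1}$, a term with $F_{I_{r+1}}(i)\le\theta_j$ grows by a factor of at most $e^{\theta_j/B_j}$. Every other term grows by a factor of at most $e$, again by the induction hypothesis. By~\eqref{eq:few},
\[
U_{r+1}\le U_r\big(e^{\theta_j/B_j}+e/K\big)\le U_r\exp\big(\theta_j/B_j+e/K\big).
\]
Using $K\ge2\Lambda$ in the last step, we obtain
\[
F_I(i)\le B_j\ln U_K\le(\ln n+e)B_j+K\theta_j\le(\Lambda-1)B_j+K\beta+\frac{\eta K^{j+1}}4\le B_{j+1}.
\]
This proves the claim.

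Let $\bar z=\frac1T\sum_tz_t\in Z$. The claim for $j=L$ and~\eqref{eq:L} give
\[
f_i(\bar z)\le B_L/T=K\beta2^{-\nu L}+\eta/2\le\eta\qquad\text{for all }i .
\]
By~\eqref{eq:dual}, $\lambda-\res(x)\le\eta$ for every $x\in\Delta_n$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\gamma\in[0,1)$, $\epsilon\in(0,\Gamma]$, $\delta\in(0,1)$ and $\|\hat\mu_E\|_2\le\Gamma$, and let $d$ and $\chi$ be as in~\eqref{eq:d}. There is a quantum algorithm that, with probability at least $1-\delta$, outputs a stationary policy satisfying~\eqref{eq:goal}. In total, it uses
\[
\tilde O\Big(\chi\,\frac{\sqrt{SAd}\;\Gamma^2}\epsilon\Big)\ \text{queries}\qquad\text{and}\qquad\tilde O\Big(\chi\,\frac{k\sqrt{SAd}\;\Gamma^2}\epsilon\Big)\ \text{time}.
\]
\end{theorem}
\begin{proof}
We run Algorithm~\ref{alg:main} $O(\log(1/\eta))$ times and divide $\delta$ evenly among the runs. The run with $\lambda=3$ returns a distribution, because $\res^*\le2<3-\eta$. Starting from $[\lambda_-,\lambda_+]=[0,3]$, repeatedly test the midpoint. Replace $\lambda_+$ by it if a distribution is returned, and $\lambda_-$ otherwise. By Theorem~\ref{thm:conv}, we always have $\res^*\ge\lambda_--\eta$ and hold an $x$ with $\res(x)\le\lambda_+$. Once $\lambda_+-\lambda_-\le\eta$, we output $\pi_x$. It satisfies~\eqref{eq:goal} by Lemma~\ref{lem:res}.

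It remains to bound the cost of one run. Note that $S\le d\le m=\tilde O(K^2d)$ and $d\le\sqrt{nd}$.

Building a sampler and drawing a list takes $\tilde O(K\sqrt{nd}+m\sqrt{n/d})=\tilde O(K^2\sqrt{nd})$ evaluations of $G_I$. Level $j$ has $T/K^j$ blocks, and an evaluation there takes $\tilde O(K^{j+1})$ queries and time $\tilde O(K^{j+1}+k)$. Over all levels, this is $\tilde O(TK^3\sqrt{nd})$ queries and time $\tilde O(kTK^3\sqrt{nd})$.

Since $\sum_{t\le\tau}h(t)\le\ell\tau$, Lemma~\ref{lem:prod} shows that the products in a phase of $\tau$ steps take $\tilde O(m\tau)$ queries and time $\tilde O(km\tau)$. The lengths of all phases sum to at most $LT$. The scalings take time $\tilde O(mT)$ in total. The vector $y_t$ is a Euclidean projection onto $Y$, found by taking a positive part and rescaling. The quadratic in Line~\ref{line:z} is diagonal in $v$ and isotropic in $w$, so $z_t$ is found by clipping $v$ and rescaling $w$. Finally, $\hat x$ receives at most $LTm$ updates. All these costs are within the bounds for sampling.

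By~\eqref{eq:T}, $TK^3\le2^{O(\nu)}/\eta=\tilde O(\chi\Gamma^2/\epsilon)$, which completes the proof.
\end{proof}

The algorithm of~\cite{AL25} begins by computing $\hat\mu_E$ from expert trajectories, prepared in superposition and truncated to $\tilde O(\Gamma)$ steps. Including this step, with error $\epsilon$, does not change our bounds. If $d=S+k$, the multivariate estimator of~\cite{CHJ22} needs $\tilde O(\sqrt k\,\Gamma/\epsilon)$ trajectories. If $d=S+\Gamma^2/\epsilon^2$, the empirical mean of $\tilde O(\Gamma^2/\epsilon^2)$ trajectories suffices. If $d=SA$, the estimator of~\cite{vA21} finds the expert's occupancy measure within $\epsilon/\Gamma$ in the $\ell_1$-norm from $\tilde O(SA\Gamma/\epsilon)$ trajectories. In each case the number of trajectories is $\tilde O(\sqrt{SAd}\,\Gamma/\epsilon)$, and projecting the estimate onto the ball of radius $\Gamma$ does not increase its error.

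\section{Lower bound}\label{sec:lower}
In this section the expert is known to the learner only through $\mu_E$, as in the statement of the problem. Some such restriction is needed, since a learner that can read the expert's policy could copy it without querying the transitions.

\begin{theorem}\label{thm:lower}
Let $S,A\ge2$, $k\ge1$, $\gamma\in[1/2,1)$ and $0<\epsilon\le10^{-6}\Gamma$. Suppose that a quantum algorithm is given $\phi$, $\mathcal D$ and the exact feature expectation $\mu_E$ of a stationary policy, and on every instance outputs a policy $\pi$ with $\|\mu(\pi)-\mu_E\|_2\le\epsilon$ with probability at least $2/3$. Then in the worst case it makes
\[
\Omega\Big(\frac{\sqrt{SAd}\;\Gamma^{1.5}}\epsilon\Big)
\]
queries to $\mathcal O_P$. This holds even if $\pi$ may depend on the history or be a mixture of policies.
\end{theorem}
\begin{proof}
\emph{The instances.} Let
\begin{gather*}
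g_0=\min\Big\{k-1,\ \Big(\frac\Gamma{400\epsilon}\Big)^2,\ \frac{(S-1)A}2\Big\},\qquad r=\max\Big\{1,\Big\lfloor\frac{g_0}{S-1}\Big\rfloor\Big\},\\
g=r(S-1),\qquad N=\lfloor A/r\rfloor,\qquad\Delta=1600\epsilon/\Gamma^2 .
\end{gather*}
Then $g\ge\max\{S-1,g_0/2\}=\Omega(d)$, $N\ge2$, $gN\ge SA/4$ and $\Delta\le1/(100\Gamma)$. If $r>1$, then $g\le g_0$.

There are $S-1$ \emph{live} states, on which $\mathcal D$ is uniform, and an absorbing state $\bot$ with zero features. At each live state, fix $r$ disjoint groups of $N$ actions. This gives $g$ groups of pairs. Each group has one \emph{marked} pair, and the marks are given by an unknown string $\mathbf a\in[N]^g$. A marked pair stays in its state with probability $\gamma+\Delta$, and every other live pair does so with probability $\gamma$. The remaining probability goes to $\bot$.

One feature equals $1/2$ on all live pairs. If $r>1$, each group also has its own feature, equal to $1/2$ on the group and $0$ elsewhere. All other features vanish. At each live state, the expert chooses uniformly among the $r$ marked actions. Put
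\[
V_0=\frac1{1-\gamma^2},\qquad V=\frac1{1-\gamma^2-\gamma\Delta},
\]
so that $V\ge V_0\ge\Gamma/2$ and $V_0/V=1-\gamma\Delta V_0\ge0.99$. Let $X^E$ be $\Gamma$ times the expert's occupancy measure, restricted to live pairs. It equals $V/g$ on each marked pair and $0$ elsewhere. In particular, $\mu_E$ does not depend on $\mathbf a$.

\emph{A good policy reveals most marks.} Suppose $\|\mu(\pi)-\mu_E\|_2\le\epsilon$, and let $X$ be $\Gamma x^\pi$ restricted to live pairs. Let $X_{\rm all}$, $X_{\rm un}$ and $X_j$ be its sums over all live pairs, the unmarked live pairs and group $j$. The first feature gives $V-X_{\rm all}\le2\epsilon$. Summing the flow equations over the live states gives $X_{\rm all}=1+\gamma^2X_{\rm all}+\gamma\Delta(X_{\rm all}-X_{\rm un})$. Hence
\[
X_{\rm un}=\frac{V-X_{\rm all}}{\gamma\Delta V}\le\frac{2\epsilon}{\gamma\Delta V}\le\frac V{100}.
\]
We also have $\sum_j|X_j-V/g|\le V/100$. For $r>1$, the group features bound this sum by $2\epsilon\sqrt g\le\Gamma/200$. For $r=1$, a group consists of all actions of a state, so $V_0/g\le X_j\le V/g$. It follows that
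\[
\|X-X^E\|_1\le\sum_j|X_j-V/g|+2X_{\rm un}\le3V/100 .
\]
Define $X^0$ like $X$, but with $\pi$ run in the MDP without marks. It can be computed from $\pi$ without queries. Marks only increase the probability of a history that avoids $\bot$, so $X^0\le X$. Thus $\|X-X^0\|_1=X_{\rm all}-V_0\le V/100$, and $\|X^0-X^E\|_1\le4V/100$.

In each group, guess a pair that maximizes $X^0$. A group with a wrong guess contributes at least $V/g$ to $\|X^0-X^E\|_1$. So at least $0.96g$ guesses are right. For every $\mathbf a$, the algorithm therefore guesses the mark of a uniformly random group with probability at least $\frac23\cdot0.96=0.64$.

\emph{Finding the marks is expensive.} On a live pair $(s,a)$, let $\mathcal O_P$ apply a fixed unitary taking $\ket0$ to $\ket s$, followed by a rotation towards $\ket\bot$ by the angle $\arccos\sqrt{p(s|s,a)}$. On $[\gamma,\gamma+\Delta]$, the derivative of $\arccos\sqrt p$ has absolute value $1/(2\sqrt{p(1-p)})\le\sqrt\Gamma$. So the marked and unmarked unitaries differ by at most $\theta=\Delta\sqrt\Gamma$ in operator norm. The same holds for their inverses and controlled versions.

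Defer all measurements, and let $\ket{\Psi_{\mathbf a}}$ be the current state of the algorithm on input $\mathbf a$. Let $\mathbf a$ be uniform, and let $\mathbf a^j$ be obtained by resampling its $j$-th entry independently. Consider
\[
\mathcal W=\sum_{j=1}^g\E\,\big|\braket{\Psi_{\mathbf a}|\Psi_{\mathbf a^j}}\big| ,
\]
which initially equals $g$. At the end, the $j$-th guess equals $\mathbf a(j)$ with probability at least $0.64$ on input $\mathbf a$, on average over $j$. On input $\mathbf a^j$, which is independent of $\mathbf a(j)$, it does so with probability $1/N\le1/2$. The average trace distance between the two final states is thus at least $0.14$. Pure states at trace distance $t$ have overlap $\sqrt{1-t^2}\le1-t^2/2$. By convexity, $\mathcal W\le0.991g$ at the end.

Only queries to $\mathcal O_P$ change $\mathcal W$. Let $\Pi_{j,a}$ project the query register onto the $a$-th pair of group $j$. The oracles for $\mathbf a$ and $\mathbf a^j$ are block diagonal and differ only on their marked pairs in group $j$. Since $\mathbf a$ and $\mathbf a^j$ are exchangeable, one query changes $\mathcal W$ by at most
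\begin{align*}
&2\theta\sum_j\E\Big[\|\Pi_{j,\mathbf a(j)}\Psi_{\mathbf a}\|\,\|\Pi_{j,\mathbf a(j)}\Psi_{\mathbf a^j}\|\Big]\\
&\qquad\le2\theta\Big(\sum_j\E\|\Pi_{j,\mathbf a(j)}\Psi_{\mathbf a}\|^2\Big)^{1/2}\Big(\sum_j\E\|\Pi_{j,\mathbf a(j)}\Psi_{\mathbf a^j}\|^2\Big)^{1/2}\le\frac{2\theta}{\sqrt N}.
\end{align*}
Here the first sum is at most $1$, because the projectors are mutually orthogonal. The second equals $\frac1N\sum_{j,a}\E\|\Pi_{j,a}\Psi_{\mathbf a}\|^2\le\frac1N$, because $\mathbf a^j$ is uniform and independent of $\mathbf a(j)$. The number of queries is therefore $\Omega(g\sqrt N/\theta)=\Omega(\sqrt{SAd}\,\Gamma^{1.5}/\epsilon)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We gave a quantum algorithm for apprenticeship learning whose total cost is almost linear in $\Gamma^2/\epsilon$ for fixed $S$, $A$ and $k$. For a fixed discount factor in $[1/2,1)$ and small enough $\epsilon$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the query complexity is
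\[
\frac1\epsilon\sqrt{SA\cdot\min\{S+k,\ S+\epsilon^{-2},\ SA\}}
\]
up to $\chi$ and logarithmic factors.

Three gaps remain. The exponent of the horizon lies between $1.5$ and $2$; our algorithm does not use the total-variance argument that gives $1.5$ in~\cite{WSK21}. The factor $\chi$ arises because each level of blocks loses a factor of order $\log n$, and we do not know whether it can be made polylogarithmic. Finally, our time bound exceeds our query bound by a factor of $k$, and we have no lower bound showing that this factor is necessary.

\end{document}
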